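# Lower Bounds on the Size of Cycle-Consistency Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of maps are often regularized by asking that the composites around selected cycles be identity maps. Guibas, Huang and Liang call the selected set a *cycle-consistency basis* if every cycle can be assembled from it, one summand at a time, with all partial sums simple cycles. We ask how large such a set must be, allowing summands to repeat. An assembly step preserves consistency for all invertible maps exactly when the summand meets the current cycle in a single path. When only these sound steps are used, the worst-case minimum size on $n$ vertices is $3^{n/3}$ up to a factor $O(n)$, and it is exponential already on 4-regular toroidal graphs. When unsound steps are also allowed, we prove that some graphs of cycle rank $r$ still need $r^{2-o(1)}$ cycles. In particular, these graphs have no quasi-robust cycle basis. Under either rule, deciding whether a given set is a basis is PSPACE-complete.

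## 1 Introduction

Correspondences between shapes, flows between images and translators between domains can be learned jointly by placing them on the edges of a graph. Correct maps compose to the identity around every cycle. This constraint needs no labeled data, but a graph has too many cycles to enforce it on all of them. One therefore enforces it on a subset and needs a certificate that the remaining cycles follow.

Guibas, Huang and Liang [2] propose a combinatorial certificate. Start from a selected cycle and repeatedly add selected cycles modulo 2, keeping a simple cycle at every stage. The selection is a cycle-consistency basis if every cycle can be reached in this way. For a connected graph with $n$ vertices and $m$ edges, linear algebra shows that at least $r=m-n+1$ cycles are needed, and Proposition 2 of [2] asserts that $r$ cycles suffice. Graph theorists have studied closely related notions, but the work we know asks only whether a set of exactly $r$ cycles exists.

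In this paper we ask the quantitative question: *how many cycles does the certificate require?* The answer depends on a detail of the rule. Read literally, the rule lets a summand overlap the current cycle in several paths, and such a step can turn consistent cycles into an inconsistent one. A step is sound exactly when the overlap is a single path. We treat both readings, with repeated summands allowed.

1. **Sound steps.** The worst-case minimum size on $n$ vertices lies between $3^{n/3}/(7n)$ and $(1+o(1))3^{n/3}$ (Theorem 4.1).
2. **Literal steps.** Some graphs with $n^{1+o(1)}$ edges need $n^{2-o(1)}$ cycles (Theorem 4.2). We do not have a matching upper bound.
3. **Verification.** Under both readings, recognizing a basis is PSPACE-complete (Theorem 5.1). NP-hardness was conjectured in [2, Remark 4].

The first two results show that the size formula of [2] fails under both readings. They do not affect the training procedure of [2], whose cycle sets do force consistency. What can be exponentially expensive is deriving this fact through a single sequence of simple cycles.

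## 2 Related Works

**Consistency in map networks.** Cycle-consistency bases [2] are an undirected counterpart of the path-invariance bases of Zhang et al. [11]. Malko and Spiridonov [8] study the cost of verifying that a directed diagram commutes. We consider only invertible maps on undirected graphs.

**Robust cycle bases.** Kainen [5] introduced robust bases in order to test the commutativity of diagrams. A basis of the cycle space is *robust* if the summands of every cycle can be ordered so that each meets the preceding partial sum in a path. Complete graphs and 2-connected plane graphs have such bases (see [3, 5]). Asking only that the partial sums be cycles gives *weakly*, or *cyclically*, robust bases [6]. Allowing repeated summands as well gives the *quasi-robust* bases of Ostermeier et al. [10]. These are precisely the literal cycle-consistency bases of size $r$. To our knowledge, no graph without a quasi-robust basis was known.

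The closest work is that of Hammack and Kainen [3], who prove that $K_{k,k}$ has no robust basis for $k\ge 8$. We borrow their idea of counting the Hamiltonian cycles that one summand can meet in a path. On $K_{k,k}$ this can only give a polynomial bound, because the 4-cycles suffice there. Hammack and Kainen [4] also show that $r$ cycles always suffice if derived cycles may themselves be used as summands. Our bounds concern the rule of [2], in which all summands come from the selected set.

**Tools.** We use the maximum number of induced cycles, determined by Morrison and Scott [9], and the resilience of Hamiltonicity in random graphs, due to Lee and Sudakov [7]. Our reduction starts from the connectivity problem of Gopalan et al. [1].

## 3 Cycle-Consistency Bases

This section fixes the definitions and separates the two readings of the rule. All proofs are in the supplemental material after the references.

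Let $G=(V,E)$ be a connected simple graph with $n$ vertices, $m$ edges and cycle rank $r=m-n+1$. Cycles are simple and are identified with their edge sets. We write $\oplus$ for symmetric difference. Logarithms are natural.

**Definition 1** *A* map graph *on $G$ assigns a set $\mathcal D_i$ to each vertex and a bijection $f_{ij}:\mathcal D_i\to\mathcal D_j$ to each oriented edge, with $f_{ji}=f_{ij}^{-1}$. It is* consistent *on a cycle if the composite around that cycle is the identity. A cycle set $\mathcal C$ is* complete *if every map graph that is consistent on $\mathcal C$ is consistent on all cycles.*

**Definition 2** *A pair of cycles $(c,b)$ is a* literal step *if $c\oplus b$ is a cycle. It is a* sound step *if, in addition, the common edges of $c$ and $b$ form a single path. In both cases the step leads from $c$ to $c\oplus b$ and has summand $b$.*

We use two immediate properties throughout.

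**Fact 1** *(a) In a literal step $(c,b)$, every common vertex of $c$ and $b$ is incident with a common edge, since otherwise it has degree 4 in $c\oplus b$. (b) If $(c,b)$ is a literal or sound step, then $(c\oplus b,b)$ is a step of the same kind.*

**Definition 3** *A cycle set $\mathcal C$* literally induces *$c$ if zero or more literal steps with summands in $\mathcal C$ lead from a member of $\mathcal C$ to $c$. It is a* literal basis *if it literally induces every cycle. Sound induction and sound bases are defined likewise. The minimum sizes of the two kinds of bases are $\beta_{\rm lit}(G)$ and $\beta_{\rm snd}(G)$.*

A basis of either kind spans the cycle space, so
$$r\le \beta_{\rm lit}(G)\le\beta_{\rm snd}(G).$$
Literal induction is Definition 4 of [2], with repetition of summands made explicit. Forbidding repetition can only increase the two minima. The next proposition justifies the word "sound".

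**Proposition 1** *Let $(c,b)$ be a literal step. Consistency on $c$ and $b$ implies consistency on $c\oplus b$ for all map graphs if and only if the step is sound.*

**Remark 1** *Unsound steps fail even for translations of $\mathbb R$. In $K_4$, put $t_{34}=t_{32}=t_{24}=1$, put $t_{ji}=-t_{ij}$, and give the other three edges the value 0. The cycles $(1,2,3,4)$ and $(1,2,4,3)$ are consistent. Their sum is the cycle $(1,3,2,4)$, whose total translation is 2. Hence Fact 1 of [2] needs the single-path condition.*

Completeness itself is cheap. The following statement is classical.

**Proposition 2** *The $r$ fundamental cycles of any spanning tree form a complete set.*

## 4 The Minimum Size of a Cycle-Consistency Basis

Both lower bounds come from Hamiltonian cycles that admit no step at all. Section 4.1 finds such cycles in an explicit graph, for sound steps. Section 4.2 finds them in a random graph, for literal steps.

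### 4.1 Sound Bases

For $W\ge2$ and $L\ge3$, let $B(W,L)$ be the graph on $\mathbb Z_L\times\{1,\dots,W\}$ in which every vertex of layer $i$ is adjacent to every vertex of layer $i+1$. It is called an empty cyclic braid in [9].

Consider a Hamiltonian cycle that winds $W$ times around the layers. Each of its chords spans almost a full turn or more. A summand can therefore act on it only by agreeing with it along almost a full turn, which is exponentially unlikely for a random such cycle.

**Theorem 4.1** *(a) The chordless cycles of any graph form a sound basis.*

*(b) For $W\ge2$ and $L\ge3$, we have $\beta_{\rm snd}(B(W,L))\ge W^{L-2}/L$.*

*(c) For all sufficiently large $n$,*
$$\frac{3^{n/3}}{7n}\ \le\ \max_{|V(G)|=n}\beta_{\rm snd}(G)\ \le\ 3^{n/3}+12n. \tag{1}$$

Part (a) is the familiar shortest-chord argument. Part (c) says that, in the worst case, listing all chordless cycles is optimal up to a factor $O(n)$.

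**Remark 2** *The graph $B(2,L)$ is 4-regular and has $r=n+1$, yet it needs at least $2^{n/2}/(2n)$ cycles. For even $L$ it embeds in the torus: place $(i,a)$ at $(i,\,i+2a)\in\mathbb Z_L\times\mathbb Z_4$ and draw the edges as diagonals. Since $r$ cycles suffice in the plane, one handle changes the answer from linear to exponential.*

### 4.2 Literal Bases

The preceding argument does not apply to literal steps, because a 4-cycle can then act on a Hamiltonian cycle through two opposite edges. We use a sparse random graph instead.

**Theorem 4.2** *For all sufficiently large $n$ there is a connected graph $G$ with $n$ vertices and at most $ne^{\sqrt{\log n}}$ edges such that*
$$\beta_{\rm lit}(G)\ \ge\ n^2\exp\big(-O(\sqrt{\log n}\,\log\log n)\big). \tag{2}$$
*In particular $\beta_{\rm lit}(G)\ge r^{2-o(1)}$, and $G$ has no quasi-robust cycle basis, hence no weakly robust one.*

The proof has three stages. Given a small cycle set, we first pass to a much sparser random subgraph. A summand can act on a Hamiltonian cycle of this subgraph only if half of its edges survive, and few summands do. Next, the union of these summands is so sparse that deleting at most two edges per vertex disables all of them. Finally, the subgraph is still Hamiltonian after the deletion.

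**Remark 3** *Take the fundamental cycles of a spanning tree in the graph of Theorem 4.2. They force consistency on every cycle by Proposition 2, but they do not induce every cycle under either reading. So Proposition 1 of [2], which states that induction captures every forced cycle, fails together with Proposition 2 of [2]. The algorithm of [2] always retains the fundamental cycles of one tree, so its output is complete.*

**Remark 4** *In [2], a summand may repeat vertices provided it does not repeat edges. Our proof of Theorem 4.2 covers such summands. We leave open whether $\beta_{\rm lit}$ is always polynomial in $n$.*

## 5 Verifying a Cycle-Consistency Basis

We now take $G$ and an explicit list $\mathcal C$ of cycles as input.

**Theorem 5.1** *Deciding whether $\mathcal C$ is a literal basis of $G$ is PSPACE-complete, and so is deciding whether it is a sound basis.*

The main difficulty is that a basis must induce all cycles, including those that have no meaning in the reduction. We designate certain vertices as gates and put a cone of triangles at each gate. These cones contract any cycle that misses a gate or leaves one by an unintended edge, and they cannot act on the cycles that encode solutions.

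**Remark 5** *Theorem 5.1 uses repeated summands. If repetition is forbidden, a simplification of the same construction shows that both problems are coNP-hard (Section D.4).*

# Supplemental Material

## A Proofs for Section 3

**Proof of Proposition 1.** Suppose the common edges form one path $Q$. Then $c=Q\cup R$ and $b=Q\cup R'$ for paths $R,R'$ with the same ends as $Q$. Orient all three paths from the same end. Consistency on $c$ and $b$ gives $f_R=f_Q=f_{R'}$, which is consistency on $R\cup R'=c\oplus b$.

Otherwise, by Fact 1(a), $c$ and $b$ intersect in $k\ge2$ disjoint paths, each with at least one edge. (They cannot be disjoint, because $c\oplus b$ is connected.) Attach one disc along $c$ and another along $b$. The resulting space $X$ consists of two discs glued along $k$ disjoint boundary arcs. It is therefore a compact connected surface of Euler characteristic $2-k$, and its only boundary component is $c\oplus b$.

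By the classification of surfaces, $\pi_1(X)$ is free of rank $k-1\ge1$. The boundary is a nonempty product of commutators, or of squares, of distinct free generators. So $c\oplus b$ is nontrivial in $\pi_1(X)$, while $c$ and $b$ are trivial.

Let every domain be $\pi_1(X)$. For each vertex $i$ of $c\cup b$, fix a path $\gamma_i$ in $X$ from the base point to $i$. For an edge $ij$ of $c\cup b$, let $f_{ij}$ be right multiplication by the class of $\gamma_i\cdot ij\cdot\gamma_j^{-1}$. Put the identity on all other edges. This map graph is consistent on $c$ and $b$, but not on $c\oplus b$. ∎

**Proof of Proposition 2.** Let $g_i$ be the composite along the tree path from a root to $i$. Then $f_{ij}=g_j\circ g_i^{-1}$. This holds by definition for tree edges, and by consistency on the fundamental cycle for other edges. The composite around any cycle now telescopes to the identity. ∎

## B Proof of Theorem 4.1

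**(a)** We use induction on the length of $c$, and may assume that $c$ has a chord. Among all subpaths of $c$ whose ends are joined by a chord, choose a shortest one $Q$, with chord $e$. The cycle $b=Q+e$ is chordless, because a chord of $b$ would be a chord of $c$ spanning a shorter subpath. The step $(c,b)$ is sound and leads to a shorter cycle. By induction and Fact 1(b), $c$ is induced.

**(b)** Call a path or cycle *forward* if it can be oriented so that each edge goes from some layer $i$ to layer $i+1$. Forward Hamiltonian cycles correspond to tuples $(\pi_0,\dots,\pi_{L-1})$ of permutations of $\{1,\dots,W\}$ for which $\pi_{L-1}\circ\dots\circ\pi_0$ is a $W$-cycle. Here $(i,a)$ is followed by $(i+1,\pi_i(a))$.

Choose such a cycle $c$ uniformly. Every choice of $L-1$ of the permutations has exactly $(W-1)!$ completions, so any $L-1$ of them are independent and uniform. Subpaths of $c$ are forward. Hence, for every fixed path $Q$ with at least $L-1$ edges,
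$$\Pr[Q\subseteq c]\le W^{-(L-1)}. \tag{3}$$

Say that $b$ *serves* $c$ if $b=c$ or $(c,b)$ is a sound step. We claim that $b$ then has an edge $e$ such that $b-e$ is a subpath of $c$ with at least $L-1$ edges.

This is clear if $b=c$. Otherwise let $Q$ be the common path. By Fact 1(a), the path $b\setminus Q$ has no interior vertex on $c$. Since $c$ is Hamiltonian, $b\setminus Q$ is a single edge $e$. The ends of the forward path $Q$ thus lie in adjacent layers, so $|Q|\equiv\pm1 \pmod L$. As $|Q|\ge2$, we get $|Q|\ge L-1$, proving the claim.

A fixed $b$ has at most $WL$ edges, so by (3) it serves $c$ with probability at most $L/W^{L-2}$. By Fact 1(b), every $c$ is served by some member of a sound basis. The basis therefore has at least $W^{L-2}/L$ members.

**(c)** By [9, Corollary 1.3], an $n$-vertex graph has at most $3^{n/3}+12n$ chordless cycles when $n$ is large. With (a), this gives the upper bound.

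For the lower bound, take $B(3,L)$ with $L=\lfloor n/3\rfloor$ and attach $n-3L$ pendant vertices. By (b), a sound basis has size at least $3^{L-2}/L\ge 3^{n/3}/(3^{5/3}n)\ge3^{n/3}/(7n)$. ∎

## C Proof of Theorem 4.2

In this section, members of $\mathcal C$ may be the edge sets of arbitrary closed trails, as promised in Remark 4.

### C.1 Disabling a sparse family

The first lemma rests on the standard fact that very sparse graphs contain paths of degree-2 vertices.

**Lemma 1** *Suppose every nonempty subgraph $J'$ of a graph $J$ has fewer than $\frac98|V(J')|$ edges. Then there is a set $Z\subseteq E(J)$ of maximum degree at most 2 with the following property. Every nonempty subgraph $b\subseteq J$ of minimum degree at least 2 has a vertex whose edges in $b$ all lie in $Z$.*

*Proof.* We use induction on $|V(J)|$, the empty graph being trivial. A vertex of degree at most 1 lies in no such $b$ and can be deleted. So assume that $J$ has minimum degree at least 2.

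We claim that some vertex $w$ and both its neighbors have degree 2. Suppose not. Let $V_2$ be the set of vertices of degree 2, let $V_3$ be the set of the others, and let $\Sigma$ be the sum of the degrees in $V_3$. Every vertex of $V_2$ has a neighbor in $V_3$, so $|V_2|\le\Sigma$. Also $|V_3|\le\Sigma/3$. Therefore $|V(J)|\le4\Sigma/3$, and
$$|E(J)|-|V(J)|=\tfrac12\big(\Sigma-2|V_3|\big)\ge\Sigma/6\ge|V(J)|/8 .$$
This contradicts the hypothesis.

Let $u,v$ be the neighbors of $w$. Apply induction to $J-\{u,v,w\}$ and add $uw$ and $wv$ to the resulting set. The maximum degree remains at most 2. If $b$ avoids $u,v,w$, the inductive hypothesis applies to it. Otherwise $b$ contains $w$, because all three vertices have degree 2 in $J$. Its edges at $w$ are then $uw$ and $wv$. ∎

### C.2 Choice of the graph

Put
$$d=e^{\sqrt{\log n}},\qquad D=\log^2n,\qquad s=n/d^{10}.$$
For a graph $G$, let $G'$ be the spanning subgraph that keeps each edge independently with probability $D/d$. Call a graph *resilient* if it remains Hamiltonian after the deletion of any edge set of maximum degree at most 2.

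**Lemma 2** *For large $n$ there is a graph $G$ on $n$ vertices such that:*

1. *$G$ has at most $nd$ edges;*
2. *every set of $j$ vertices, $1\le j\le s$, spans fewer than $9j/8$ edges;*
3. *for every $k\ge3$, $G$ has at most $(2d)^k$ closed trails of length $k$;*
4. *$G'$ is resilient with probability at least $3/4$.*

*Proof.* Draw $G$ from $G(n,d/n)$. Property 1 holds with probability $1-o(1)$ by Chernoff's bound.

For property 2, put $h=\lceil9j/8\rceil$. A $j$-set contains at most $(ej^2/2h)^h\le(2j)^h$ sets of $h$ pairs. Since $2jd/n<1$, the expected number of violating $j$-sets is at most
$$\Big(\frac{en}{j}\Big)^j\Big(\frac{2jd}{n}\Big)^{9j/8}=\Big(e(2d)^{9/8}(j/n)^{1/8}\Big)^j\le\big(6d^{-1/8}\big)^j .$$
The sum over $j\ge1$ is $o(1)$.

The expected number of closed trails of length $k$, counted as edge sets, is at most $d^k/(2k)$. By Markov's inequality, property 3 fails with probability at most $\sum_{k\ge3}2^{-k}/(2k)\le1/24$.

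For property 4 we use [7, Theorem 1.1]. It states that for every $\varepsilon>0$ there is a constant $C$ such that, for $p\ge C\log n/n$, with probability $1-o(1)$ every spanning subgraph of $G(n,p)$ of minimum degree at least $(1/2+\varepsilon)np$ is Hamiltonian.

Averaged over $G$, the graph $G'$ has law $G(n,D/n)$. By Chernoff's bound, its minimum degree is at least $0.9D$ with probability $1-o(1)$. Taking $\varepsilon=1/4$ shows that $G'$ is resilient with probability $1-o(1)$. By Markov's inequality, $G$ has property 4 with probability $1-o(1)$.

All four properties therefore hold together with positive probability. ∎

### C.3 A Hamiltonian cycle with no step

Fix $G$ as in Lemma 2. It is connected by property 4. Put
$$\tau=4\sqrt{D/d}<1,\qquad A=2d\tau=8\sqrt{Dd}.$$
Let $K$ be the largest integer with $A^K\le s/16$, and let $N=s\tau^{-K}/8$. We show that no set $\mathcal C$ with $|\mathcal C|\le N$ is a literal basis.

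Call $b\in\mathcal C$ a *threat* if at least half of its edges lie in $G'$. If $|b|=k$, this has probability at most $2^k(D/d)^{k/2}$. Since $k\le2^k$, the expected contribution of $b$ to the total length of the threats is at most $\tau^k$. Using property 3 for $k\le K$ and $|\mathcal C|\le N$ for $k>K$, we obtain
$$\mathbb E\sum_{b\text{ a threat}}|b|\ \le\ \sum_{k=3}^{K}(2d\tau)^k+N\tau^K\ \le\ 2A^K+\frac s8\ \le\ \frac s4. \tag{4}$$
By Markov's inequality and property 4, we can fix a resilient $G'$ in which the threats have total length at most $s$.

Let $J$ be the union of the threats. It has at most $s$ vertices, so by property 2 it satisfies the hypothesis of Lemma 1. Take $Z$ from that lemma, and let $c$ be a Hamiltonian cycle of $G'-Z$.

Suppose that for some $b\in\mathcal C$ the sum $c\oplus b$ is a cycle or is empty. Then
$$n+|b|-2|b\cap c|=|c\oplus b|\le n .$$
So at least half of the edges of $b$ lie in $c\subseteq G'$, and $b$ is a threat. By Lemma 1, $b$ has a vertex $w$ whose edges in $b$ all lie in $Z$, and hence outside $c$. Since $c$ also passes through $w$, this vertex has degree at least 4 in $c\oplus b$, a contradiction.

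Thus $c\notin\mathcal C$, and no literal step with a summand in $\mathcal C$ leads to $c$. Hence $\beta_{\rm lit}(G)>N$.

It remains to estimate $N$. Since $A\ge\sqrt d$, we have $K\le2\sqrt{\log n}$. Since $A\tau=32D$ and $A^K>s/(16A)$,
$$N=\frac{sA^K}{8(32D)^K}\ \ge\ \frac{s^2}{128\,A\,(32D)^K}\ \ge\ n^2\exp\big(-O(\sqrt{\log n}\,\log\log n)\big).$$
This proves (2). Finally, $r\le nd=n^{1+o(1)}$, so $N\ge r^{2-o(1)}$, and $N>r$ for large $n$. ∎

## D Proof of Theorem 5.1

A cycle takes polynomial space to store, and a step can be checked in polynomial time. By Savitch's theorem we can decide in polynomial space whether a given cycle is induced. Running through all cycles shows that both problems are in PSPACE.

For hardness, call two solutions of a Boolean formula *adjacent* if they differ in one variable. By [1, Theorem 2.8 and Section 3.3], it is PSPACE-complete to decide whether every two solutions of a 3-CNF formula $\varphi$ are joined by a path of adjacent solutions.

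Given $\varphi$, delete any clause that contains complementary literals, and define
$$\psi(x,y,t)=\varphi(x)\wedge\varphi(y)\wedge\bigwedge_i\big[(\neg t\vee\neg x_i\vee y_i)\wedge(\neg t\vee x_i\vee\neg y_i)\big].$$
The solutions of $\varphi$ are connected if and only if
$$\text{every solution of }\psi\text{ is connected to a solution with }t=1. \tag{5}$$
Indeed, if they are connected, we can start from $(x,y,0)$, move $x$ to $y$, and flip $t$. Conversely, a path from $(x,y,0)$ to some $(z,z,1)$ projects to paths from $x$ to $z$ and from $y$ to $z$.

We construct $(G,\mathcal C)$ so that $\mathcal C$ is a sound basis if (5) holds, and is not even a literal basis otherwise.

### D.1 Construction

An *occurrence* is a pair consisting of a clause of $\psi$ and one of its literals. Create two vertices $p_o,q_o$ for every occurrence $o$.

Create one *slot* for every variable, clause and occurrence. A slot $\sigma$ has two new end vertices $u_\sigma,v_\sigma$ and a list of paths between them, called its *options*.

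- The slot of an occurrence $o$ has the options $u_op_ov_o$ and $u_oq_ov_o$.
- The slot of a clause $\kappa$ has the option $u_\kappa q_ov_\kappa$ for each occurrence $o$ in $\kappa$.
- The slot of a variable has one option for each truth value. This option passes through a private new vertex, and then through all $p_o$ whose literal is made false by that value.

Arrange the slots in a cyclic order. Join $v_\sigma$ to the first end of the next slot by a path of length two, called a *link*, through a new vertex $z_\sigma$. Let $\Gamma$ be the union of all options and links. Each edge of $\Gamma$ belongs to exactly one option or link.

The vertices $u_\sigma,v_\sigma,z_\sigma$ are the *gates*. There are at least nine of them. Form $G$ from $\Gamma$ by adding one *extra* edge between every two vertices of which at least one is a gate, even if they are already adjacent. We argue in this multigraph. Subdividing the extra edges makes it simple and changes neither its cycles nor its steps.

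For an occurrence $o$ in a clause $\kappa$, a *crossed path* is a path $g\,q_o\,g'$ in $\Gamma$ with $g\in\{u_o,v_o\}$ and $g'\in\{u_\kappa,v_\kappa\}$. The set $\mathcal C$ has three kinds of members.

- **Cones.** For every gate $g$ and every edge $e=ww'$ of $G$ not incident with $g$, take $e$ together with the extra edges $gw$ and $gw'$.
- **Swaps.** Take the union of any two options of one slot.
- **Exits.** Take a crossed path, or the option for $t=1$, together with the extra edge joining its ends.

The construction takes polynomial time.

### D.2 Legal cycles

A cycle is *legal* if it consists of all the links and one option from each slot. Its options are necessarily vertex-disjoint, and its variable slots spell a truth assignment. If another option of some slot has no interior vertex on the cycle, then changing to that option is a sound step whose summand is a swap.

**Lemma 3** *The assignments spelled by legal cycles are exactly the solutions of $\psi$. If $\alpha$ and $\alpha'$ are adjacent solutions, then sound steps with summands in $\mathcal C$ lead from any legal cycle spelling $\alpha$ to some legal cycle spelling $\alpha'$.*

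*Proof.* If a clause slot uses $q_o$, then slot $o$ uses $p_o$. The variable slot therefore avoids $p_o$, so the literal of $o$ is true. Hence every clause is satisfied.

Conversely, take a solution. Route slot $o$ through $p_o$ if its literal is true and through $q_o$ otherwise. Route each clause slot through $q_o$ for one of its true occurrences. This gives a legal cycle.

Now let $\alpha,\alpha'$ be adjacent solutions. No clause contains complementary literals, so each clause has an occurrence that is true under both. Make the following changes in order.

1. Move the slot of every occurrence $o$ that is true under $\alpha$ to $p_o$.
2. Move every clause slot to an occurrence that is true under both assignments.
3. Move the slot of every occurrence $o$ that is about to become false to $q_o$.
4. Change the option of the variable in which $\alpha$ and $\alpha'$ differ.

At each change, the interior of the new option is unused. ∎

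**Lemma 4** *Let $c$ be a legal cycle with $t=0$, and let $(c,b)$ be a literal step with $b\in\mathcal C$. Then $c\oplus b$ is legal and differs from $c$ in one slot.*

*Proof.* The cycle $c$ contains every gate and no extra edge. We apply Fact 1(a) to each kind of summand.

A cone has two extra edges at the gate $g$, so $b$ is not a cone.

If $b$ is an exit with path $Q$, then both ends of $Q$ are gates, so the first and last edges of $Q$ lie in $c$. This is impossible for a crossed path, since $c$ passes through $q_o$ only along an option. It is also impossible for the option $t=1$.

So $b$ is the union of two options $P,P'$ of a slot $\sigma$. By Fact 1(a) at $u_\sigma$, the cycle $c$ uses one of them, say $P$. No edge of $P'$ lies in $c$, so by Fact 1(a) no interior vertex of $P'$ lies on $c$. Thus $c\oplus b$ is the legal cycle with $P'$ in place of $P$. ∎

### D.3 All other cycles

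**Lemma 5** *Every cycle of $G$ that is not legal is soundly induced by $\mathcal C$. So is every legal cycle with $t=1$.*

*Proof.* We distinguish four cases for a cycle $c$.

*Case 1: $c$ misses a gate $g$.* Let $c$ have edges $e_i=w_{i-1}w_i$ for $1\le i\le k$, where $w_k=w_0$. Start with the cone at $g$ over $e_1$ and add the cones over $e_2,\dots,e_k$ in order. For $2\le i<k$, the cone over $e_i$ meets the current cycle in the single edge $gw_{i-1}$. The last cone meets it in the path $w_{k-1}gw_0$. All steps are sound, and the result is $c$.

*Case 2: $c$ contains an extra edge.* We use induction on the length. By Case 1, we may assume that $c$ contains all gates. Let $gw$ be an extra edge of $c$ with $g$ a gate, and let $e=ww'$ be the next edge. The cone at $g$ over $e$ meets $c$ exactly in the path $gww'$. This sound step removes $w$ and leads to a shorter cycle that again has an extra edge. Fact 1(b) completes the induction.

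*Case 3: $c\subseteq\Gamma$ contains a crossed path or the option $t=1$.* The corresponding exit gives a sound step to a cycle covered by Case 2.

*Case 4: $c\subseteq\Gamma$ contains all gates, no crossed path, and not the option $t=1$.* We show that $c$ is legal, so that the lemma makes no claim about it.

Each $z_\sigma$ has degree 2 in $\Gamma$, so $c$ contains all links. Every slot end has exactly one further edge in $c$, and this edge belongs to an option of its slot.

Since there is no crossed path, $c$ passes through a vertex $q_o$ only along an option. Hence $c$ contains a whole option of every clause slot. Likewise, $c$ joins both $u_o,v_o$ to $q_o$ or neither, and in the latter case it joins both to $p_o$. So $c$ contains a whole option of every occurrence slot.

Finally, follow $c$ from the first end of a variable slot into one of its options. The cycle cannot leave this option at a vertex $p_o$, because it joins $p_o$ to both of $u_o,v_o$ or to neither. It therefore contains the whole option, and $c$ is legal. ∎

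**Proof of hardness.** Suppose (5) holds. By Lemma 3, sound steps lead from every legal cycle to a legal cycle with $t=1$. By Lemma 5 and Fact 1(b), $\mathcal C$ is a sound basis, and hence also a literal basis.

Suppose (5) fails. Choose a component of solutions in which $t=0$ throughout, and let $S$ be the set of legal cycles that spell its members. By Lemma 3, $S$ is nonempty. By Lemma 4, it is closed under literal steps with summands in $\mathcal C$. It contains no member of $\mathcal C$, since each member has an extra edge or contains no link. By Fact 1(b), no cycle of $S$ is literally induced, so $\mathcal C$ is a basis of neither kind. ∎

### D.4 Distinct summands

We prove Remark 5. Apply the construction directly to a 3-CNF formula $\varphi$ with at least three variables, keeping only the exits for crossed paths. Legal cycles exist exactly when $\varphi$ is satisfiable. The proof of Lemma 4 now applies to all of them, so none is induced.

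Every other cycle is soundly induced with distinct summands. The proof of Lemma 5 uses at most one exit, then shortens the cycle by distinct cones at a gate $g$, and then uses distinct cones at a missing gate $g'$. If shortening is needed, continue it for one more step after the first gate $g'$ has been removed.

A cone used in both phases would contain $g$ and $g'$. In the shortening phase its third vertex is one of the removed vertices, whereas in the last phase its third vertex lies on the remaining cycle. So no cone is used twice.

Thus, with repetition forbidden, $\mathcal C$ is a basis of either kind exactly when $\varphi$ is unsatisfiable. ∎
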